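# Approximate Hybrid-PDP for Jointly Owned Records: A General Reduction and a Nearly Matching Black-Box Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid personalized differential privacy (Hybrid-PDP) gives every record and every user its own privacy budget. When each record has one owner, Ding, Chen and Dong reduce it to record-level DP at budget $\Omega(\varepsilon_{\min})$, where $\varepsilon_{\min}$ is the strictest per-record requirement in the dataset. They leave joint ownership open.

We give a reduction for arbitrary joint ownership under approximate privacy. Suppose that records have at most $k$ owners, that budgets are at most 1, and that the smallest user budget present is $\varepsilon^{\rm user}_{\min}$. With high probability, the reduction deletes $\tilde O(1/\varepsilon_{\min})$ records and runs any given record-DP mechanism once, at budget
$$\tilde\Omega\Big(\varepsilon_{\min}\cdot\max\big\{\varepsilon_{\min},\ \varepsilon^{\rm user}_{\min}/\log 2k\big\}^{1/2}\Big).$$
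For unit user budgets and $\log k\ge\ln^7(1/\varepsilon_{\min})$, we prove a worst-case lower bound that matches this up to logarithmic factors. It covers all black-box reductions, including those that sample the mechanism many times.

In particular, with no limit on the number of owners, the optimal black-box budget is $\tilde\Theta(\varepsilon_{\min}^{3/2})$. On our hard instances, either privacy level alone can be enforced at budget $\tilde\Omega(\varepsilon_{\min})$. The polynomial loss comes from enforcing the two together.

## 1 Introduction

Differential privacy (DP) [10] is usually enforced for one kind of unit, a record or a user, with one budget. *Hybrid-PDP*, introduced by Ding, Chen and Dong [7], protects both kinds at once. Each record $r$ has a budget $\Phi_{\rm rec}(r)$, and each user $u$ has a budget $\Phi_{\rm user}(u)$. If $u$ owns $m(D,u)$ records of the dataset $D$, the strictest requirement that falls on a single record is
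$$\varepsilon_{\min}(D)=\min\Big\{\min_{r\in D}\Phi_{\rm rec}(r),\ \min_{u\in D}\frac{\Phi_{\rm user}(u)}{m(D,u)}\Big\}.$$
The framework of [7] deletes $\tilde O(1/\varepsilon_{\min}(D))$ records and runs an arbitrary record-DP mechanism at budget at least $\varepsilon_{\min}(D)/8$. Existing mechanisms can thus be reused without inspecting them.

That framework requires every record to have exactly one owner. A bank transfer, however, concerns a payer and a payee. A message concerns all its recipients, and a join result concerns every tuple that produced it. Protected groups may also be defined by a rule, such as "all records resembling a given profile". One record then belongs to exponentially many groups.

Joint ownership makes truncation unstable. Deleting a record on behalf of one owner frees capacity for the others, so one change can spread through the dataset. Hybrid-PDP requires this spread to be controlled at two scales. A user with budget 1 may affect about $1/\varepsilon_{\min}(D)$ records, while a strictly protected record may affect only a constant number. We therefore ask:

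> *Does Hybrid-PDP reduce to record-DP under arbitrary joint ownership, and how much of the budget must such a reduction lose?*

### 1.1 Our Results

If a reduction runs the record-DP mechanism at budget $\eta$, we call $\varepsilon_{\min}(D)/\eta$ its *overhead*. We allow an additive $\delta$ in the privacy guarantee and take all budgets to be at most 1. The notation $\tilde O$ hides polylogarithmic factors in $1/\delta$, the inverse failure probability, and the public budget and contribution bounds. It hides no dependence on the number of owners $k$.

We make three contributions.

- **A reduction for every ownership structure (Theorem 5.2).** It deletes $\tilde O(1/\varepsilon_{\min}(D))$ records and has overhead
$$\tilde O\Big(\min\big\{1/\varepsilon_{\min}(D),\ \log(2k)/\varepsilon^{\rm user}_{\min}(D)\big\}^{1/2}\Big),$$
where $\varepsilon^{\rm user}_{\min}(D)$ is the smallest user budget present. For constant user budgets, the overhead is $\tilde O(\sqrt{\log 2k})$. The main tool is *entropic truncation*, in which overloaded users put prices on their records.

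- **A nearly matching lower bound (Theorem 6.1).** Let users have budget 1 and records have a small budget $\varepsilon$. Let $\delta\le\varepsilon/1000$ and $\log k\ge\ln^7(1/\varepsilon)$. For an explicit ownership structure, every black-box reduction loses a factor $\tilde\Omega(\min\{1/\varepsilon,\log k\}^{1/2})$, either in the budget or in the number of deletions.

- **A separation of hybrid from single-level privacy (Corollary 6.2).** On that structure, record-level privacy alone has overhead 1, and user-level privacy alone has overhead $\tilde O(1)$. Together they can cost $\tilde\Theta(\varepsilon^{-1/2})$. The dependency between the two levels, which [7] removes for single owners, is a real barrier for black-box reductions under joint ownership.

The full loss $\varepsilon^{-1/2}$ uses exponentially many owners per record. The upper bound shows that, with constant user budgets, it cannot occur otherwise.

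## 2 Related Work

Personalized budgets were studied at the record level in [6, 17] and at the user level in [24]. The latter treats jointly owned data for counts, sums and join aggregates. To our knowledge, [7] gives the only earlier general reduction for both levels together. For $k=1$ it is stronger than ours, since it is pure and has constant overhead.

With one uniform user budget, joint ownership is node-DP on hypergraphs. General reductions are known for graphs [1, 2, 15, 16], and their bounds can be better than ours. Aden-Ali et al. [1] list the extension of their results to hypergraphs as open. Earlier work on hypergraphs treats real-valued queries [13, 19] or regards the ownership pattern as fixed [14]. These works do not impose a separate, smaller record budget.

Borgs et al. [3] extend any private mechanism from a subset of a metric space to the whole space, losing a factor 2. Their construction uses the mechanism's output probabilities, so our lower bound does not apply to it.

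Our upper bound draws on propose-test-release [9], linear programs for the distance to bounded degree [2, 15], and nonuniform sampling [17]. It also uses exponential penalties for packing constraints [21] and stability through convex regularization [18, 20, 22]. Our lower bound uses a Gaussian fingerprinting identity [4, 5, 11], applied to per-record decisions in the spirit of private prediction [8], and a random encoding like that of the generic group model [23]. The new ingredients are the two-scale analysis of the prices and the chain of clusters that forces some truncation decision to be unstable.

## 3 Preliminary

### 3.1 Notation

Let $\mathcal R$ and $\mathcal U$ be the domains of records and users. Each record $r$ has a public, nonempty owner set $O(r)\subseteq\mathcal U$ of size at most $k$. Which records are present is private.

For a finite $D\subseteq\mathcal R$, let $D(u)=\{r\in D:u\in O(r)\}$ and $m(D,u)=|D(u)|$. We write $u\in D$ if $m(D,u)>0$. As in [7], a *dataset* satisfies $m(D,u)\le\hat m$ for all $u$, where $\hat m$ is a conservative public bound.

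We write $D\sim_rD'$ if the datasets differ exactly in $r$. We write $D\sim_uD'$ if one is obtained from the other by deleting some records owned by $u$. The symbol $\log$ denotes the base-2 logarithm.

### 3.2 Differential Privacy

A *record-DP family* $\mathcal M$ takes a finite record set and a budget $\eta>0$. For all sets $S,S'$ differing in one record and all output events $E$, it satisfies
$$\Pr[\mathcal M(S,\eta)\in E]\le e^\eta\Pr[\mathcal M(S',\eta)\in E].$$

For a finitely supported $p\in[0,1]^{\mathcal R}$, let $S_p$ contain each record $r$ independently with probability $p_r$.

**Lemma 1 (Sampling).** *For $\eta\le1$ and all $p,p',E$,*
$$\Pr[\mathcal M(S_p,\eta)\in E]\le e^{2\eta\|p-p'\|_1}\Pr[\mathcal M(S_{p'},\eta)\in E].$$

The main text gives proof sketches. Complete proofs are in Appendix A.

## 4 Hybrid-PDP with Joint Ownership

### 4.1 Definition

The public functions $\Phi_{\rm rec}$ and $\Phi_{\rm user}$ take values in $[\check\varepsilon_{\rm rec},1]$ and $[\check\varepsilon_{\rm user},1]$. Larger budgets can safely be lowered to 1. Put
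$$\check\varepsilon=\min\{\check\varepsilon_{\rm rec},\check\varepsilon_{\rm user}/\hat m\},\qquad\varepsilon^{\rm user}_{\min}(D)=\min_{u\in D}\Phi_{\rm user}(u).$$

Two datasets are *neighbors of cost $\Phi$* if $D\sim_rD'$ with $\Phi=\Phi_{\rm rec}(r)$, or $D\sim_uD'$ with $\Phi=\Phi_{\rm user}(u)$.

**Definition 4.1.** A mechanism $\mathcal A$ satisfies $(\Phi_{\rm rec},\Phi_{\rm user},\delta)$-Hybrid-PDP if, for all neighbors of cost $\Phi$ and all events $E$,
$$\Pr[\mathcal A(D)\in E]\le e^{\Phi}\Pr[\mathcal A(D')\in E]+\delta.$$

The case $k=1$, $\delta=0$ is the definition of [7].

### 4.2 Black-Box Frameworks

**Definition 4.2.** A *black-box framework* is a randomized algorithm $\mathcal A^{\mathcal M}$. It knows the domains, the owner sets, the budgets and the output space of $\mathcal M$. On input $D$, it may adaptively draw independent samples of $\mathcal M(S,\eta')$, for any finite record sets $S$ and budgets $\eta'$.

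The number of samples has a finite bound that depends neither on $\mathcal M$ nor on its output space. Computation is unrestricted. We require $\mathcal A^{\mathcal M}$ to satisfy Definition 4.1 for every record-DP family $\mathcal M$.

**Definition 4.3.** A framework is *$(\eta,\Delta)$-faithful on $D$* if the following holds for every record-DP family $\mathcal M$ and event $E$. If $\Pr[\mathcal M(D',\eta')\in E]\ge0.998$ for all $\eta'\ge\eta$ and all $D'\subseteq D$ with $|D\setminus D'|\le\Delta$, then $\Pr[\mathcal A^{\mathcal M}(D)\in E]\ge0.99$.

Here $E$ is the set of acceptable answers to an arbitrary task. For $k=1$, the framework of [7] is faithful with $\eta=\varepsilon_{\min}(D)/8$ and $\Delta=\tilde O(1/\varepsilon_{\min}(D))$.

## 5 A Framework for Arbitrary Ownership

### 5.1 Straightforward Attempts

*Attempt 1: Truncating for each owner separately.* Keep a record if it lies in the retained prefix of all its owners. A prolific user can then displace one record at each of its many co-owners, even though almost all its own records are discarded. This breaks user-level privacy.

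*Attempt 2: Removing a few overloaded users.* Privately test that deleting a few users repairs the dataset, and delete them. With constant user budgets, this is stable at the user scale. But one record can change which users are chosen, and thereby change about $1/\varepsilon_{\min}$ retained records. Group privacy then supports only a budget of about $\varepsilon_{\min}^2$.

We keep the test from Attempt 2 and make the repair smooth.

### 5.2 Repair Cost

Fix thresholds $0<\tau\le\mu\le1$. A record is *eligible* if its budget is at least $\tau$ and all its owners have budgets at least $\mu$. User $u$ has *capacity* $b_u=\Phi_{\rm user}(u)/\tau$.

The *repair cost* $d_{\tau,\mu}(D)$ is the minimum of
$$\sum_u\Phi_{\rm user}(u)\alpha_u+\sum_{r\in D}\Phi_{\rm rec}(r)\rho_r$$
over $\alpha,\rho,z\ge0$ such that $z_r=0$ for ineligible $r$, and
$$z_r+\rho_r+\sum_{u\in O(r)}\alpha_u\ge1\quad(r\in D),\qquad\sum_{r\in D(u)}z_r\le b_u\quad(u\in D).\tag{1}$$
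Thus $\alpha$ and $\rho$ delete users and records fractionally, and the remainder $z$ fits the capacities. Let $\tau_0$ be the largest power of two not exceeding $\check\varepsilon$.

**Lemma 2 (Repair cost).**

1. *Neighbors of cost $\Phi$ have repair costs differing by at most $\Phi$.*
2. *If $\tau\le\varepsilon_{\min}(D)$ and $\mu\le\varepsilon_{\min}^{\rm user}(D)$, then $d_{\tau,\mu}(D)=0$.*
3. *For any $\tau,\mu\in[\tau_0,1]$, we have $d_{\tau,\max\{\tau,\mu\}}(D)\le d_{\tau,\tau}(D)+d_{\tau_0,\mu}(D)$.*

### 5.3 Entropic Truncation

Each user charges a price that grows exponentially with its load. A record is retained with certainty unless the prices of its owners add up to more than $\ln2$. Set
$$H=1+\ln\hat m,\qquad\Lambda=\ln(8kH),\qquad\psi(a)=\frac{e^{\Lambda(a-2)}}{8k}.$$

> **Algorithm 1: Entropic truncation.** Input: $D,\tau,\mu$.
>
> 1. Let $D^\circ$ be the set of eligible records of $D$. Write $x(u)=\sum_{r\in D^\circ(u)}x_r$.
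> 2. Find the $x\ge0$ that minimizes
> $$\sum_{r\in D^\circ}x_r(\ln x_r-1)+\sum_{u\in D^\circ}\frac{b_u}{\Lambda}\,\psi\Big(\frac{x(u)}{b_u}\Big).$$
> 3. Return $p(D)$, where $p_r=\min\{1,2x_r\}$ on $D^\circ$ and $p_r=0$ elsewhere.

The price of $u$ is $y_u=\psi(x(u)/b_u)$. At the optimum, $x_r=\exp(-\sum_{u\in O(r)}y_u)$.

**Lemma 3 (Few deletions).** *At most $9H\,d_{\tau,\mu}(D)/\varepsilon_{\min}(D)$ records of $D$ have $p_r<1$.*

*Proof sketch.* Only users loaded to more than twice their capacity charge significant prices. Half of such a load must come from records that the optimal repair deletes. This bounds the total price by the repair cost. ∎

**Lemma 4 (Stability at both levels).** *Let $D'\subset D$ be neighbors, and let $d=d_{\tau,\mu}(D)$. If they have the same eligible records, then $p(D)=p(D')$. Otherwise,*
$$\|p(D)-p(D')\|_1\le\begin{cases}1+16\sqrt{Hd\,\min\{1/\tau,\Lambda/\mu\}}&\text{if }D\sim_rD',\\[2pt] b_u\big(6+16H^{3/2}\sqrt{d/\mu}\big)&\text{if }D\sim_uD'.\end{cases}$$

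*Proof sketch.* Fade out the deleted records continuously. Convexity bounds the change of prices in a weighted Euclidean norm, however far it spreads. Only records of total weight $O(Hd/\tau)$ react to prices, so Cauchy–Schwarz loses the square root of this quantity. For a single record, the identity $\psi'=\Lambda\psi$ gives a second bound that is logarithmic in $k$. ∎

### 5.4 Threshold Selection

Let $\mathcal T=\{1,\frac12,\dots,\tau_0\}$ and $\ell=|\mathcal T|$. For $\delta,\beta\in(0,1)$, put
$$\gamma=\min\{\delta,\beta\},\qquad\lambda=16\ell\ln(2\ell/\gamma).$$
Like [7], we score every candidate and add Laplace noise.

> **Algorithm 2: Threshold selection.** All noises are independent. If a step has no passing candidate, it returns $\tau_0$.
>
> 1. Let $\tau$ be the largest $a\in\mathcal T$ with $d_{a,a}(D)+\mathrm{Lap}(4\ell)\le\lambda/4$.
> 2. Let $\mu'$ be the largest $a\in\mathcal T$ with $d_{\tau_0,a}(D)+\mathrm{Lap}(4\ell)\le\lambda/4$.
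> 3. Return $\tau$ and $\mu=\max\{\tau,\mu'\}$.

**Theorem 5.1.** *Algorithm 2 satisfies $(\Phi_{\rm rec}/2,\Phi_{\rm user}/2,0)$-Hybrid-PDP. For nonempty $D$, with probability at least $1-\gamma$,*
$$d_{\tau,\mu}(D)\le\lambda,\qquad\tau\ge\varepsilon_{\min}(D)/2,\qquad\mu\ge\varepsilon^{\rm user}_{\min}(D)/2.$$

### 5.5 Overall Mechanism

> **Algorithm 3: Hybrid-PDP with joint ownership.**
>
> 1. Obtain $(\tau,\mu)$ from Algorithm 2 and $p=p(D)$ from Algorithm 1.
> 2. Set $\omega=\min\{1/\tau,\Lambda/\mu\}$ and $\eta=\tau/(120H^{3/2}\sqrt{\lambda\omega})$.
> 3. Sample $D'=S_p$ and return $\mathcal M(D',\eta)$.

**Theorem 5.2.** *Suppose that records have at most $k$ owners and budgets are at most 1. For all $\delta,\beta\in(0,1)$ and every record-DP family $\mathcal M$, Algorithm 3 satisfies $(\Phi_{\rm rec},\Phi_{\rm user},\delta)$-Hybrid-PDP. For nonempty $D$, with probability at least $1-\beta$,*
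$$|D\setminus D'|\le\frac{9H\lambda}{\varepsilon_{\min}(D)},\qquad\eta\ge\frac{\varepsilon_{\min}(D)}{340H^{3/2}\sqrt\lambda}\,\max\Big\{\varepsilon_{\min}(D),\frac{\varepsilon^{\rm user}_{\min}(D)}{\Lambda}\Big\}^{1/2}.$$
*If only the user-level constraint is required, one may use $\omega=1/\mu$. The bound on $\eta$ then holds with $\Lambda$ replaced by 1.*

*Proof sketch.* Selection uses half of every budget and certifies a small repair cost. Lemmas 1 and 4 show that the call to $\mathcal M$ uses at most the other half. Lemma 3 bounds the deletions. ∎

With $\beta=0.005$, Algorithm 3 is faithful with these two bounds. It solves $2\ell$ linear programs and one convex program, each of size linear in $\sum_{r\in D}|O(r)|$. The analysis assumes exact solutions.

*Count and distinct count.* With the Laplace mechanism as $\mathcal M$, the error is $\tilde O(1/\varepsilon_{\min}(D))$ times the overhead.

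*Queries over relational databases.* Take the tuples of an associative relation as records, and the private tuples that they reference as owners. For a fixed schema, $k$ is constant. If the user budgets present are bounded below by a constant, the overhead is $\tilde O(1)$. Under these conditions, we obtain an approximate-privacy version of the guarantee of [7] for schemas that it excludes.

## 6 A Lower Bound for Black-Box Frameworks

**Theorem 6.1.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $\ln^7(1/\varepsilon)\le\kappa\le1/\varepsilon$. There is a finite ownership structure with at most $2^\kappa$ users and*
$$\Phi_{\rm user}\equiv1,\qquad\Phi_{\rm rec}\equiv\varepsilon,\qquad\hat m=\lceil\varepsilon^{-2}\rceil,$$
*on which the following holds. If a black-box framework with $\delta\le\varepsilon/1000$ is $(\eta,\Delta)$-faithful on every $D$ with $\varepsilon_{\min}(D)=\varepsilon$, then*
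$$\max\{1/\eta,\Delta\}\ge\frac{c\sqrt\kappa}{\varepsilon\ln^3(1/\varepsilon)}.$$

A framework must keep a large cloud of unrelated records, and it must drop a large cluster that belongs to one user. This alone is easy, because the two can be separated along a boundary with few records near it.

We therefore join the cluster to the cloud by a chain of clusters whose sizes halve at each step. The retention probability must change somewhere along the chain. The location of each link can be learned only from about as many records as the link contains. Fingerprinting then shows that a single record influences the retention of $\tilde\Omega(\sqrt\kappa)$ others.

### 6.1 From Frameworks to Retention Probabilities

Let $\mathcal R$ be finite. For $A\subseteq\mathcal R$ with $|A|\ge1000/\eta$ and signs $\zeta\in\{\pm1\}^A$, define the *test*
$$T(z)=\frac12+\frac{0.998}{|A|}\sum_{r\in A}\zeta_r\Big(z_r-\frac12\Big),\qquad z\in[0,1]^{\mathcal R}.$$
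If $T$ is a test, then so is $1-T$.

**Lemma 5.** *For every black-box framework and $\eta>0$, there are vectors $f(D)\in[0,1]^{\mathcal R}$ such that every test $T$ satisfies the following.*

1. *For neighbors of cost $\Phi$, we have $T(f(D))\le e^\Phi T(f(D'))+\delta$.*
2. *Suppose that the framework is $(\eta,\Delta)$-faithful on $D$, and that $T(\mathbf 1_{D'})\ge0.998$ for every $D'\subseteq D$ missing at most $\Delta$ records. Then $T(f(D))\ge0.99$.*

*Proof sketch.* Encode the outcome of the test by a random symbol. The framework learns nothing from its samples, so it can only forward one or guess. The value $f_r(D)$ is the probability that $r$ was in the forwarded call, with a guess counted as $1/2$. ∎

### 6.2 The Hard Instance

Fix a small absolute constant $c_1\in(0,1)$, and take $\varepsilon_0$ sufficiently small in terms of $c_1$. Put $t=\ln(1/\varepsilon)$. Let $h$ be the largest integer with $2^h\le c_1\sqrt\kappa/t^3$, and set
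$$n=\lfloor\kappa/t\rfloor,\qquad\sigma^2=2560\,t/n,\qquad N=2^{h-1}/\varepsilon.$$
Then $1\le h\le t$, $hn\le\kappa$, $\sigma\le1$ and $N\le\varepsilon^{-3/2}$.

*Ownership.* A user is a string $u=(u^1,\dots,u^h)$ with blocks in $\{\pm1\}^n$. A record consists of such a string $x$ and an identifier in $\{1,\dots,\lceil\varepsilon^{-20}\rceil\}$. User $u$ owns this record if
$$\langle u^i,x^i\rangle\ge\sigma n/8\quad\text{for some block }i.$$
There are at most $2^\kappa$ users, and every record has an owner, namely $u=x$.

*A random dataset.* Draw independent $\theta_1,\dots,\theta_h\sim\mathcal N(0,\sigma^2I_n)$. A *point* $v$ with coefficient vector $a_v\in[0,1]^h$ has independent noises $g_v^i\sim\mathcal N(0,I_n)$. Its record $r_v$ has a uniform identifier and blocks
$$\operatorname{sign}(a_{v,i}\theta_i+g_v^i),\qquad i=1,\dots,h.$$

Let $e_1,\dots,e_h$ be the standard basis and let $e_0=0$. Generate the following groups, with independent Poisson sizes.

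| Group $j$ | Mean size $K_j$ | Coefficient vector |
|---|---|---|
| $0$ | $N$ | $e_0$ |
| $1,\dots,h$ | $2^{j-2}/\varepsilon$ | $(1-s)e_{j-1}+se_j$, with a fresh uniform $s\in[0,1]$ per point |
| $h+1$ | $N$ | $e_h$ |

Let $G$ be the set of all generated records, and let $X$ be the set of those from group 0.

**Lemma 6.** *With probability at least $1-\varepsilon^{15}$, the following event $\mathcal E$ holds.*

1. *Each group $j$ has between $K_j/2$ and $2K_j$ points, and all identifiers are distinct.*
2. *One user owns all records in groups $2,\dots,h+1$.*
3. *We have $\varepsilon_{\min}(X)=\varepsilon$.*
4. *We have $|\langle g_v^i,g_w^i\rangle|\le20\sqrt{nt}$ for all blocks $i$ and all points $v\ne w$.*

On $\mathcal E$ we have $|G|\le6N\le\hat m$, so every subset of $G$ is a dataset.

### 6.3 Following the Chain

Suppose that a framework as in Theorem 6.1 has
$$\max\{1/\eta,\Delta\}\le N/2000.\tag{2}$$
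Take $f$ from Lemma 5, and set $f=0$ on record sets that are not datasets. Define
$$\varphi(a)=\mathbb E\,f_{r}(G\cup\{r\}),$$
where $r$ is the record of a fresh point with coefficient vector $a$, generated with the same $\theta$ as $G$.

**Lemma 7 (Endpoints).** *Under (2), $\varphi(e_0)\ge0.8$ and $\varphi(e_h)\le0.2$.*

*Proof sketch.* On input $X$, the framework keeps most of $X$ and includes little of group $h+1$. The dataset $G$ is reached from $X$ at total cost at most 2, so the same holds on input $G$. ∎

**Lemma 8 (Slow change).** *Under (2), there is an absolute constant $C$, independent of $c_1$, such that*
$$|\varphi(e_j)-\varphi(e_{j-1})|\le C\,N\varepsilon\,t^{3/2}/\sqrt n\qquad(1\le j\le h).$$

*Proof sketch.* The difference is a correlation between retention decisions and $\theta_{j-1},\theta_j$. A Gaussian identity rewrites it in terms of the influences of individual records. Record-level privacy limits the total influence of each record to $O(N\varepsilon)$. ∎

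*Proof of Theorem 6.1.* Assume (2). We have $h\le t$, $n\ge\kappa/(2t)$ and $N\varepsilon\le c_1\sqrt\kappa/(2t^3)$. Lemmas 7 and 8 give
$$0.6\le\varphi(e_0)-\varphi(e_h)\le C\,N\varepsilon\,t^{5/2}/\sqrt n\le Cc_1.$$
This is false when $c_1$ is small enough. Hence
$$\max\{1/\eta,\Delta\}>\frac N{2000}\ge\frac{c_1\sqrt\kappa}{8000\,\varepsilon t^3}.\qquad∎$$

**Corollary 6.2.** *Use the budgets and $\hat m$ of Theorem 6.1, with $\varepsilon\le\varepsilon_0$. Let $\delta\le\varepsilon/1000$, with $1/\delta$ polynomial in $1/\varepsilon$, and let $\log k\ge\ln^7(1/\varepsilon)$. Consider black-box frameworks that are $(\eta,\Delta)$-faithful whenever $\varepsilon_{\min}(D)=\varepsilon$. In the worst case over structures with at most $k$ owners per record, the optimal value of $\max\{1/\eta,\Delta\}$ is*
$$\tilde\Theta\Big(\varepsilon^{-1}\sqrt{\min\{\log k,1/\varepsilon\}}\Big).$$
*If either of the two privacy constraints is dropped, $\tilde O(1/\varepsilon)$ is achievable for every $k$.*

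*Proof.* Apply Theorem 5.2, and Theorem 6.1 with $\kappa=\min\{\log k,1/\varepsilon\}$. For user-level privacy alone, use the last part of Theorem 5.2. For record-level privacy alone, return $\mathcal M(D,\varepsilon)$. ∎

## 7 Conclusion

Approximate Hybrid-PDP reduces to record-DP for every pattern of joint ownership. For unit user budgets, Corollary 6.2 determines the worst-case black-box cost up to logarithmic factors. With unrestricted ownership, the optimal exponent of $\varepsilon_{\min}$ is $3/2$.

Two questions remain. Our lower bound covers $\delta=0$, but our reduction needs $\delta>0$. Also, when $k$ is small and some user budgets are tiny, we do not know whether the factor $(\varepsilon^{\rm user}_{\min})^{-1/2}$ is necessary.

## Appendix A. Proofs of Theorems and Lemmas

### A.1 Proof of Lemma 1

The function $F(p)=\Pr[\mathcal M(S_p,\eta)\in E]$ is multilinear. Let $F_0$ and $F_1$ be its values when $p_r$ is set to 0 and 1. Record-DP gives
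$$|\partial F/\partial p_r|=|F_1-F_0|\le(e^\eta-1)\min\{F_0,F_1\}\le2\eta F(p).$$
Apply Grönwall's inequality on the segment from $p'$ to $p$. ∎

### A.2 Proof of Lemma 2

*Part 1.* A solution for a dataset restricts to a solution for any subset. Conversely, we can give inserted records $z_r=0$ and cover them by adding 1 to $\rho_r$ or to $\alpha_u$. This costs $\Phi$.

*Part 2.* Take $z\equiv1$ and $\alpha=\rho=0$.

*Part 3.* Add the vectors $(\alpha,\rho)$ of the two optimal solutions. Take $z$ from the first, and set it to zero on records having an owner with budget below $\mu$. The second solution fully covers those records. ∎

### A.3 Proof of Lemma 3

For use in Lemma 4, we allow weights $w\in(0,1]^{D^\circ}$. Replace the first sum in Algorithm 1 by $\sum_rx_r(\ln(x_r/w_r)-1)$. The objective is strictly convex and coercive, and its derivative in $x_r$ tends to $-\infty$ at 0. Its unique minimizer is therefore positive and is characterized by
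$$x_r=w_re^{-Y_r},\qquad Y_r=\sum_{u\in O(r)}y_u,\qquad y_u=\psi(x(u)/b_u).\tag{3}$$
In particular, $x_r\le w_r\le1$ and $x_rY_r\le1$. Every $u\in D^\circ$ has $b_u\ge\mu/\tau\ge1$.

**Loads.** If $x(u)>3b_u$, then $y_u>\psi(3)=H$. This gives $x(u)\le\hat me^{-H}<1$, a contradiction. Next, split the records of $u$ according to whether $Y_r\le H$. Since $Ye^{-Y}$ decreases for $Y\ge1$, we obtain
$$x(u)\le3b_u,\qquad\sum_{r\in D^\circ(u)}x_rY_r\le3Hb_u+\hat mHe^{-H}\le4Hb_u.\tag{4}$$

**Total price.** Call $u$ *heavy* if $x(u)>2b_u$. Let $Y_r^+$ be the sum of the prices of the heavy owners of $r$, and let
$$W=\sum_{u\text{ heavy}}y_ux(u)=\sum_{r\in D^\circ}x_rY_r^+.$$
Take an optimal solution of (1), of cost $d=d_{\tau,\mu}(D)$. Multiply its covering constraints by $x_rY_r^+$ and sum over $D^\circ$. Using (4),
$$W\le\sum_{r\in D^\circ}z_rY_r^++\sum_{r\in D^\circ}\rho_r+4H\sum_u\alpha_ub_u.$$
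The first term is at most $\sum_{u\text{ heavy}}y_ub_u\le W/2$. Eligible records have budget at least $\tau$, so the other two terms total at most $4Hd/\tau$. Hence $W\le8Hd/\tau$.

**Records that react to prices.** Let $B=\{r\in D^\circ:Y_r\ge\ln2\}$. A user that is not heavy charges at most $1/(8k)$. Thus $Y_r^+\ge\ln2-1/8>1/2$ on $B$. For every choice of weights, it follows that
$$\sum_{r\in B}x_r\le2W\le16Hd/\tau.\tag{5}$$

**Counting deletions.** Take $w\equiv1$. Every eligible record with $p_r<1$ lies in $B$. Since $m(D,u)\le\tau b_u/\varepsilon_{\min}(D)$,
$$|B|\le2\sum_{u\text{ heavy}}y_u\,m(D,u)\le\frac{\tau W}{\varepsilon_{\min}(D)}\le\frac{8Hd}{\varepsilon_{\min}(D)}.$$
By (1), the number of ineligible records is at most
$$\sum_r\rho_r+\sum_u\alpha_um(D,u)\le d/\varepsilon_{\min}(D).$$
Adding the two bounds proves the lemma. ∎

### A.4 Proof of Lemma 4

Eligibility does not depend on the dataset, which proves the first claim. Otherwise, let $R$ be the nonempty set of eligible records in $D\setminus D'$. For $s\ge0$, put $w_r=e^{-s}$ on $R$ and $w_r=1$ on the rest of $D^\circ$.

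The weighted objective has a positive definite Hessian, so its minimizer is smooth in $s$. As $s\to\infty$, every limit point vanishes on $R$ and satisfies (3) for $D'$ elsewhere. By uniqueness, the minimizer converges to the one for $D'$.

**Change of prices.** Dots denote derivatives in $s$. Let $\xi=-\mathbf 1_R$, $V=\operatorname{diag}(x)$ and $\|a\|_x^2=\sum_rx_ra_r^2$. Differentiating (3) gives
$$\dot x=V(\xi-\dot Y),\qquad\dot Y=\Gamma\dot x,\qquad\Gamma=\sum_u\frac{\Lambda y_u}{b_u}\,\mathbf 1_{D^\circ(u)}\mathbf 1_{D^\circ(u)}^{\top}\succeq0.$$
Taking the inner product of the first equation with $\dot Y$ yields
$$\|\dot Y\|_x^2=(V\xi)^\top\dot Y-\dot x^\top\Gamma\dot x.$$
We bound this in two ways. Dropping the last term and applying Cauchy–Schwarz gives the first inequality below. Substituting $\dot Y=\Gamma\dot x$ on the right and completing the square gives the second:
$$\|\dot Y\|_x^2\le\sum_{r\in R}x_r,\qquad\|\dot Y\|_x^2\le\tfrac14(V\xi)^\top\Gamma(V\xi).\tag{6}$$

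**Change of probabilities.** For $r\notin R$, the value $p_r=\min\{1,2e^{-Y_r}\}$ is locally Lipschitz in $s$. Its derivative vanishes when $r\notin B$. By (5), for almost every $s$,
$$\sum_{r\notin R}|\dot p_r|\le2\sum_{r\in B}x_r|\dot Y_r|\le8\sqrt{Hd/\tau}\,\|\dot Y\|_x.\tag{7}$$

**Record level.** Here $R=\{r\}$ and $\Gamma_{rr}\le\Lambda Y_r\tau/\mu$. Since $x_rY_r\le1$ and $x_r\le e^{-s}$, (6) gives
$$\|\dot Y\|_x^2\le e^{-s}\min\{1,\Lambda\tau/\mu\}.$$
Integrating (7) over $s\ge0$ gives at most $16\sqrt{Hd\min\{1/\tau,\Lambda/\mu\}}$. The coordinate $r$ contributes at most 1 more.

**User level.** By (4) and (6), $\|\dot Y\|_x^2\le\min\{3b_u,\hat me^{-s}\}$. Therefore
$$\int_0^\infty\|\dot Y\|_x\,ds\le\sqrt{3b_u}\,\ln\hat m+2\le2H\sqrt{b_u}.$$
Since $\tau b_u\ge\mu$, the coordinates outside $R$ contribute at most
$$16H^{3/2}\sqrt{db_u/\tau}\le16H^{3/2}b_u\sqrt{d/\mu}.$$
Those in $R$ contribute at most $2x(u)\le6b_u$, evaluated at $s=0$. ∎

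### A.5 Proof of Theorem 5.1

Between neighbors of cost $\Phi$, each of the $2\ell$ scores changes by at most $\Phi$. By the Laplace mechanism and basic composition [12], the privacy loss is at most $2\ell\cdot\Phi/(4\ell)=\Phi/2$.

With probability at least $1-\gamma$, all noises have magnitude at most $\lambda/4$. Every candidate with score 0 then passes, so Lemma 2(2) gives the lower bounds on $\tau$ and $\mu$. Every passing candidate has score at most $\lambda/2$, so Lemma 2(3) gives $d_{\tau,\mu}(D)\le\lambda$. ∎

### A.6 Proof of Theorem 5.2

**Privacy.** Let $D_1,D_2$ be neighbors of cost $\Phi$, in either order. Call $(\tau,\mu)$ *good* if $d_{\tau,\mu}(D_1)\le\lambda$. On input $D_1$, the selected pair is good except with probability $\delta$. For empty $D_1$, every pair is good.

For a good pair, both repair costs are at most $\lambda+1\le2\lambda$. We also have $\omega\ge1/\mu\ge1$, and eligible records have budget at least $\tau$. Both cases of Lemma 4 therefore give
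$$\|p(D_1)-p(D_2)\|_1\le30H^{3/2}\sqrt{\lambda\omega}\cdot\frac\Phi\tau=\frac{\Phi}{4\eta}.$$
By Lemma 1, the second stage has privacy loss at most $\Phi/2$. Summing over good pairs and using Theorem 5.1,
$$\Pr[\mathcal A(D_1)\in E]\le\delta+e^{\Phi/2}e^{\Phi/2}\Pr[\mathcal A(D_2)\in E].$$
The user-level case used only $\omega\ge1/\mu$, so it also holds with $\omega=1/\mu$.

**Utility.** On the event of Theorem 5.1, Lemma 3 bounds the deletions. Moreover,
$$\eta=\frac{\tau\max\{\tau,\mu/\Lambda\}^{1/2}}{120H^{3/2}\sqrt\lambda}.$$
Substitute the lower bounds on $\tau$ and $\mu$, and use $120\cdot2\sqrt2<340$. With $\omega=1/\mu$, the same formula holds with $\Lambda$ replaced by 1. ∎

### A.7 Proof of Lemma 5

Let $q$ bound the number of calls, and take the output space $\{1,\dots,2Q\}$ for a large $Q$.

**Definition of $f$.** Run the framework on $D$, answering every call with an independent uniform symbol. If its output equals an answer, let $(S,\eta')$ be the first call that received this answer. Put $z=\mathbf 1_S$ if $\eta'\ge\eta$, and $z=0$ otherwise. If the output equals no answer, put $z\equiv1/2$. Let $f^Q(D)=\mathbb Ez$.

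There are finitely many datasets, so $f^Q$ converges to some $f$ along a subsequence. This $f$ does not depend on any test.

**Encoding a test.** Fix a test $T$ and a balanced coloring $\chi:\{1,\dots,2Q\}\to\{0,1\}$. Define $\mathcal M_\chi(S,\eta')$ as follows. Draw a bit with mean $T(\mathbf 1_S)$ if $\eta'\ge\eta$, and with mean $T(0)$ otherwise. Return a uniform symbol of that color.

The test takes values in $[0.001,0.999]$, and one record changes it by at most $\eta/1000$. The probability of each color therefore changes by a factor of at most $1+\eta$. For $\eta'<\eta$, the output does not depend on $S$. Hence $\mathcal M_\chi$ is a record-DP family.

**Averaging.** Choose $\chi$ uniformly, and reveal colors only when they are needed. Given the previous answers and bits, a new answer repeats an old one with probability at most $q/Q$. Otherwise it is uniform among unused symbols, whatever its bit. The color of an unused symbol is within $O(q/Q)$ of a fair bit.

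Up to total variation $O(q^2/Q)$, the framework therefore sees independent uniform symbols that carry no information about the bits. Consequently,
$$\mathbb E_\chi\Pr[\chi(\mathcal A^{\mathcal M_\chi}(D))=1]=T(f^Q(D))+O(q^2/Q).$$
For each fixed $\chi$, privacy and faithfulness apply to the event $\chi^{-1}(1)$. Average the resulting inequalities over $\chi$ and pass to the limit. ∎

### A.8 Proof of Lemma 6

The total number of points is Poisson with mean at most $3N\le3\varepsilon^{-3/2}$.

*Part 1.* Every $K_j$ is at least $1/(2\varepsilon)$, so the size bounds fail with probability $e^{-\Omega(1/\varepsilon)}$. Two identifiers coincide with probability $O(N^2\varepsilon^{20})=O(\varepsilon^{17})$.

*Part 2.* Take the user with blocks $u^i=\operatorname{sign}\theta_i$. A point in a group $j\ge2$ has a coefficient $a_{v,i}\ge1/2$. Given its coefficients, the $n$ coordinatewise products of $u^i$ with its $i$-th block are independent signs. Each has mean
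$$\tfrac2\pi\arctan(a_{v,i}\sigma)\ge\sigma/4.$$
By Hoeffding's inequality, their sum is below $\sigma n/8$ with probability at most $e^{-\sigma^2n/128}=\varepsilon^{20}$. A union bound over points gives $O(N\varepsilon^{20})$.

*Part 3.* The strings in group 0 are uniform. By Hoeffding's inequality, a fixed user owns each with probability at most $h\varepsilon^{20}$. The number of these points that it owns is thus Poisson with mean at most 1. It exceeds $1/\varepsilon$ with probability at most $1/\lfloor1/\varepsilon\rfloor!$. A union bound over at most $2^{1/\varepsilon}$ users gives $e^{-\Omega(1/\varepsilon)}$.

*Part 4.* For independent standard Gaussian vectors and $a^2\le1/2$,
$$\mathbb Ee^{a\langle g,g'\rangle}=(1-a^2)^{-n/2}\le e^{a^2n}.$$
Taking $a=\pm10\sqrt{t/n}$ bounds the failure probability by $2\varepsilon^{100}$ for each pair and block.

After a union bound, the total failure probability is at most $\varepsilon^{15}$ for small $\varepsilon$. ∎

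### A.9 Proof of Lemma 7

Fix an outcome in $\mathcal E$, and let $J$ be the set of records from group $h+1$. By (2), both $X$ and $J$ have size at least $N/2\ge1000\max\{1/\eta,\Delta\}$.

Consider the test on $X$ with all signs $+1$, and the test on $J$ with all signs $-1$. Each is at least $0.998$ on every subset of $X$ missing at most $\Delta$ records. Since $\varepsilon_{\min}(X)=\varepsilon$, Lemma 5(2) gives $T(f(X))\ge0.99$ for both.

We reach $G$ from $X$ by one user-level insertion, for groups $2,\dots,h+1$, and at most $2K_1=1/\varepsilon$ record insertions, for group 1. The total cost is at most 2. Applying Lemma 5(1) to $1-T$ along this path gives
$$1-T(f(G))\le e^2\big(0.01+(1+1/\varepsilon)\delta\big)<0.09.$$
The average of $f_r(G)$ is therefore at least $0.9$ over $X$, and at most $0.1$ over $J$.

We now use the Mecke identity for Poisson processes. The expected sum of a function over the points of group $j$ equals $K_j$ times its expectation at a fresh point added to that group. Thus
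$$N\varphi(e_0)=\mathbb E\sum_{v\in\text{group }0}f_{r_v}(G),\qquad N\varphi(e_h)=\mathbb E\sum_{v\in\text{group }h+1}f_{r_v}(G).$$
By Cauchy–Schwarz, outcomes outside $\mathcal E$ contribute $O(N\varepsilon^{7})$ to the expected size of either group. Both bounds follow. ∎

### A.10 Proof of Lemma 8

Write $F_v=f_{r_v}(G)$. For a point $w$, let $G_{-w}$ be the set of records of all other points.

**Step 1: The influence of one record.** On $\mathcal E$, the datasets $G$ and $G_{-w}$ differ in one record. Apply Lemma 5(1) to the test on $A=G$ whose signs are those of $f(G)-f(G_{-w})$. This gives
$$\sum_{r\in G}|f_r(G)-f_r(G_{-w})|\le\frac{|G|\,(e^\varepsilon-1+\delta)}{0.998}\le12N\varepsilon.\tag{8}$$

**Step 2: Differentiating along a link.** Condition on $\theta$, on $G$, and on the identifier of the fresh point in the definition of $\varphi$. Its retention probability is a bounded function of a Gaussian vector with mean $(a_i\theta_i)_i$ and identity covariance. Differentiating the Gaussian density and averaging gives
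$$\frac{\partial\varphi}{\partial a_i}=\mathbb E\big[f_r(G\cup\{r\})\,\langle g^i,\theta_i\rangle\big].$$
Integrate from $e_{j-1}$ to $e_j$ and apply the Mecke identity to group $j$. We obtain
$$\varphi(e_j)-\varphi(e_{j-1})=\frac{I_j-I_{j-1}}{K_j},\qquad I_i=\mathbb E\sum_{v\in\text{group }j}F_v\langle g_v^i,\theta_i\rangle,\tag{9}$$
where $I_0=0$. Fix $i\in\{j-1,j\}$ with $i\ge1$, and omit the block index from $\theta_i$, $g_w^i$ and $a_{w,i}$.

**Step 3: The fingerprinting identity.** Condition on the group sizes, the coefficients, the identifiers and all blocks other than $i$. Every $F_v$ is then a function of the vectors $o_w=a_w\theta+g_w$. Set
$$Z=\theta/\sigma^2-\sum_wa_wg_w,\qquad P=1/\sigma^2+\sum_wa_w^2.$$
Then $Z\sim\mathcal N(0,PI_n)$. Its covariance with each $o_w$ is $(a_w-a_w)I_n=0$. Since these vectors are jointly Gaussian, $Z$ is independent of $(o_w)_w$.

We also have $\theta=(Z+\sum_wa_wo_w)/P$. Hence $g_v=o_v-a_v\theta$ equals a function of $(o_w)_w$ minus $a_vZ/P$, and so
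$$\mathbb E\big[\langle g_v,Z\rangle\mid(o_w)_w\big]=-a_vn.$$
Multiply by $F_v$, take expectations, and expand $Z$:
$$\frac{\mathbb E[F_v\langle g_v,\theta\rangle]}{\sigma^2}=a_v\,\mathbb E\big[F_v(\|g_v\|^2-n)\big]+\sum_{w\ne v}a_w\,\mathbb E\big[F_v\langle g_v,g_w\rangle\big].\tag{10}$$

The first term on the right has magnitude at most $\sqrt{2n}$. For $w\ne v$, the vector $g_w$ has mean zero and is independent of $(g_v,r_v,G_{-w})$. In the term indexed by $w$, we may therefore replace $F_v$ by $F_v-f_{r_v}(G_{-w})$.

**Step 4: Summation.** Sum (10) over group $j$ and remove the conditioning:
$$\frac{|I_i|}{\sigma^2}\le K_j\sqrt{2n}+\mathbb E\sum_{w:\,a_w\ne0}\ \sum_{v\ne w}\big|f_{r_v}(G)-f_{r_v}(G_{-w})\big|\,|\langle g_v,g_w\rangle|.$$

Only groups $i$ and $i+1$ have $a_w\ne0$. On $\mathcal E$, they contain at most $2(K_i+K_{i+1})\le6K_j$ points. By (8) and Lemma 6(4), the double sum is then at most
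$$6K_j\cdot12N\varepsilon\cdot20\sqrt{nt}.$$
The double sum has second moment $O(nN^4)$. By Cauchy–Schwarz, outcomes outside $\mathcal E$ contribute $O(\varepsilon^{15/2}\sqrt n\,N^2)$, which is at most 1.

Since $N\varepsilon\ge1$ and $\sigma^2=2560\,t/n$, we conclude that
$$|I_i|/K_j=O\big(\sigma^2N\varepsilon\sqrt{nt}\big)=O\big(N\varepsilon\,t^{3/2}/\sqrt n\big),$$
with an absolute implied constant. Substituting into (9) proves the lemma. ∎
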